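# Bracket Thinning: Stopping Games and Monotone Nested Expectations in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning in two-player zero-sum stopping games (Dynkin games) when the state space is arbitrary and the dynamics are available only through a simulator. We develop the bracket thinning (BT) method. Its stochastic version estimates the value, and plays an $\epsilon$-optimal strategy for either player, at a cost polynomial in both the horizon $H$ and $1/\epsilon$. The bound does not depend on the state space and requires no function approximation or regularity of the dynamics. Published guarantees of this generality are exponential in one of the two parameters. The result holds for every scalar Bellman equation with a monotone and nonexpansive nonlinearity, so it covers all zero-sum games in which the players control the payoffs and the termination of an exogenous process. For nested expectations of depth $T$ with nondecreasing $L$-Lipschitz links, it gives a cost polynomial in $T$, $L^T$ and $1/\epsilon$. We also prove that exponential growth in $T$ is unavoidable for every $L>1$.

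## 1 Introduction

We consider a Markov chain on an arbitrary measurable space $\mathcal S$ with transition kernel $P$. The kernel may have total mass below one, and the chain terminates with the missing probability. We assume that the expected lifetime is at most a known number $H\ge 1$:
$$G\mathbf 1\le H,\qquad G:=\textstyle\sum_{t\ge0}P^t .$$
This includes discounted problems, with $H=(1-\gamma)^{-1}$, and finite-horizon problems, with time included in the state. Path-dependent problems are covered by taking the history as the state.

Our objective is to evaluate, at a given state, the solution $V:\mathcal S\to[0,1]$ of the Bellman equation
$$V(s)=F\big(s,PV(s)\big). \tag{1.1}$$
The link $F:\mathcal S\times[0,1]\to[0,1]$ is measurable, monotone and nonexpansive:
$$0\le F(s,z_2)-F(s,z_1)\le z_2-z_1\qquad\text{whenever } z_1\le z_2. \tag{1.2}$$
Iterating (1.1) from zero gives an increasing sequence whose limit is a solution. Any two solutions satisfy $|V_1-V_2|\le P|V_1-V_2|$, and hence coincide.

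The main example is the stopping game of Dynkin [9]. A maximizer may stop the process and receive $\ell(s)$, and a minimizer may stop it and pay $u(s)\ge \ell(s)$. The value solves (1.1) with $F(s,z)=\min\{u(s),\max\{\ell(s),z\}\}$, which is neither convex nor concave in $z$. Such games model, for instance, contracts that either side can terminate [17].

An algorithm has access to a generative model: it can draw a transition from any state it has seen, and evaluate $F$ there. One unit of cost buys one such call, or a bounded number of arithmetic operations, comparisons and uniform random draws. We ask the following question.

> *Can stopping games, and more generally (1.1), be solved to accuracy $\epsilon$ at a cost polynomial in $H$ and $1/\epsilon$, regardless of the state space?*

**Related Literature.** Planning at a cost independent of the state space was established for Markov decision processes by Kearns, Mansour and Ng [15], and for stochastic games in [16]. The cost is exponential in the horizon, which is unavoidable when actions steer the state [15]. Regression and neural network methods for stopping [3, 19, 25] handle long horizons, but their accuracy depends on the chosen function class.

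Equation (1.1) is also a repeatedly nested expectation [20]. Multilevel estimators for such quantities are polynomial in $1/\epsilon$ at any fixed depth [23, 24, 26], with bounds that grow exponentially in the depth. For discounted Bellman equations, the multilevel fixed-point method of [2] costs $\mathcal O(\epsilon^{-c})$, where $c$ is unbounded as $\gamma\to1$.

The closest work is that of Chen and Goldberg [5] on stopping with a single player. Their algorithm is polynomial in the horizon for each fixed accuracy. The bound in the arXiv version is $\exp(\mathcal O(\epsilon^{-2}))H^{\mathcal O(1/\epsilon)}$. Recursive conditional sampling is also used for single-player stopping in [1] and for online packing in [4]. Like these methods, ours evaluates globally defined iterates only at sampled states. We know of no published bound for stopping games that is polynomial in both parameters.

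Our construction draws on several classical tools:

- penalization and Poisson inspection times [6, 8];
- monotone iteration between sub- and supersolutions [22], and anchoring [13];
- Poisson thinning [18] and the Bernoulli race [7];
- multilevel Monte Carlo [11, 14], and the mixed differences of multi-index Monte Carlo [12].

**Main Contributions.** First, we propose the BT method. Given a lower and an upper approximation of the solution, it flattens the nonlinearity outside the interval between them and smooths the rest. The new equation needs to be inspected less often along a trajectory. Running this reduction at all resolutions in a staggered order, we reach accuracy $\epsilon$ with only $\mathcal O(\log(H/\epsilon))$ layers of nested expectations (Theorem 2.8).

Second, we develop the stochastic BT (SBPMD-free, simulation-based) version, called SBT, in which each layer multiplies the cost by an absolute constant. This solves (1.1) at cost $(H/\epsilon)^p$ for an absolute constant $p$ (Theorem 3.5), and answers the question above.

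Third, we obtain $\epsilon$-optimal strategies for all zero-sum games with controlled payoffs and termination (Corollary 4.1). We also show that the Lipschitz constant one in (1.2) is the exact threshold for polynomial cost (Theorem 4.2).

The exponent $p$ given by our proof is very large. The result settles polynomial solvability, and we do not claim that the method is practical.

Section 2 analyzes BT with exact expectations. Section 3 implements it with samples. Section 4 treats games and the lower bound.

**Notation and Terminology.** All functions are measurable, inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm. We write $z_+=\max\{z,0\}$, and $\mathrm{clip}(z;a,b)$ for the projection of $z$ onto $[a,b]$. The letter $C$ denotes an absolute constant that may change between occurrences.

Let $\mathcal L=P-I$. We use three facts about bounded functions:

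- $\mathcal L\mathbf 1\le0$;
- $G(-\mathcal Lh)=h$;
- if $h_1\ge h_2$ and $h_1(s)=h_2(s)$, then $\mathcal Lh_1(s)\ge\mathcal Lh_2(s)$.

A *driver* is a function $w:\mathcal S\times\mathbb R\to\mathbb R$ that is nonincreasing in its second argument, and bounded when that argument is bounded. We usually suppress the state, and write $w(h)$ for $s\mapsto w(s,h(s))$. The *residual* of $h$ is
$$\mathcal R_wh=\mathcal Lh+w(h).$$
A *bracket* for $w$ is a pair $(f,g)$ of bounded functions with $\mathcal R_wf\ge0\ge\mathcal R_wg$.

A *rate* is a function $\Lambda$ on $\mathcal S$ that lies between two positive constants. It defines a sub-Markov kernel $K_\Lambda$: at state $s$, output $s$ with probability $\Lambda(s)/(1+\Lambda(s))$, and otherwise make a transition and repeat. Thus $h=K_\Lambda u$ is the unique bounded solution of $\Lambda h-\mathcal Lh=\Lambda u$. In particular,
$$h=K_\Lambda(h-\mathcal Lh/\Lambda)\qquad\text{for every bounded } h. \tag{1.3}$$

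## 2 Deterministic Bracket Thinning

This section describes BT as a construction of exact functions on $\mathcal S$. These functions are never stored. Section 3 explains how to evaluate them at single states.

### 2.1 BT and its Basic Properties

BT works with equations of the form $\mathcal R_wh=0$. If $w(s,\cdot)$ is $\Lambda(s)$-Lipschitz, such an equation needs to be inspected only at rate $\Lambda$ along a trajectory. To make this precise, for bounded $\mu$ define
$$\mathcal T_\mu v=K_\Lambda\Big(v+\frac{w(v)-\mu}{\Lambda}\Big)=v+K_\Lambda\Big(\frac{\mathcal R_wv-\mu}{\Lambda}\Big), \tag{2.1}$$
where the second equality follows from (1.3). The map $z\mapsto z+w(z)/\Lambda$ is nondecreasing and 1-Lipschitz. Hence $\mathcal T_\mu$ is monotone and nonexpansive. The aim of BT is to reduce the expected number of inspections, $G\Lambda$, while moving the solution very little.

To put (1.1) in this form, extend $F$ by $F(s,z)=F(s,\mathrm{clip}(z;0,1))$, which preserves (1.2), and let
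$$w_*(s,y)=-1+\int_{-1}^1\mathbf 1\{F(s,y-t)>y\}\,dt. \tag{2.2}$$

BT builds an array of *stages* $(i,k)$, where $i$ counts rounds and $\delta_k=2^{-k}$ is the resolution. Each stage has a rate $\Lambda$, a driver $w$, an interval $[a,b]$ and a bracket $(f,g)$. All of these depend on the state.

---

**Algorithm 1** The bracket thinning (BT) method

**Constants:** $\theta=1/128$, $\alpha=\theta/96$, $m=10/\alpha$.

**Initialization:** The *root* has driver $w_*$ and bracket $(-1,1)$. For each $i\ge0$, stage $(i,0)$ has $\Lambda=w=a=b=f=g=0$.

**For** $i\ge0$ and $k\ge1$, in increasing order of $2i+k$:

Put $\delta=\delta_k$. Mark with $\circ$ the data of the *parent*, which is stage $(i-1,k+1)$, or the root if $i=0$. Mark with a prime the data of the *neighbor* $(i,k-1)$.

1. *Rate.* Let $\xi=w^\circ(f^\circ)-w^\circ(g^\circ)$. If $i=0$, set $\Lambda=4^k$. Otherwise set
$$\Lambda=q\Lambda^\circ+4\Lambda',\quad\text{for any function $q$ with}\quad \theta\le q-\frac{\xi}{2\delta\Lambda^\circ}\le3\theta. \tag{2.3}$$

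2. *Driver.* Set $a=f^\circ-2\delta$, $b=g^\circ+2\delta$, and
$$w(z)=\frac12\int_{-1}^1w^\circ\big(\mathrm{clip}(z+\delta t;f^\circ,g^\circ)\big)\,dt+\Lambda(f^\circ-\delta-z)_+-\Lambda(z-g^\circ-\delta)_+. \tag{2.4}$$

3. *Lower function.* With $\mu=\mathcal R_{w'}f'$ and $v_0=\max\{f'-12\delta,a\}$, iterate
$$v_{j+1}=(1-\alpha)\mathcal T_\mu v_j+\alpha v_0, \tag{2.5}$$
and set $f=\mathcal T_\mu v_m$.

4. *Upper function.* With $\mu=\mathcal R_{w'}g'$ and $v_0=\min\{g'+12\delta,b\}$, iterate (2.5) and set $g=\mathcal T_\mu v_m$.

---

A stage therefore takes its equation from a finer stage of the previous round, and its starting point from a coarser stage of the current round.

Our first lemma explains why the rates decrease. A bracket may be wide, but if its residuals are small, then the driver varies little across it in total along a trajectory.

**Lemma 2.1.** *Every bracket $(f,g)$ for a driver $w$ satisfies $f\le g$ and*
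$$(g-f)+G\big(w(f)-w(g)\big)=G(\mathcal R_wf-\mathcal R_wg). \tag{2.6}$$
*Both terms on the left are nonnegative.*

*Proof.* Wherever $f>g$, we have $\mathcal L(f-g)\ge w(g)-w(f)\ge0$. Hence $(f-g)_+\le P(f-g)_+$ everywhere. Since $P^t\mathbf 1\to0$, it follows that $f\le g$, and so $w(f)\ge w(g)$. For (2.6), apply $G$ to the identity $\mathcal R_wf-\mathcal R_wg=-\mathcal L(g-f)+w(f)-w(g)$. ∎

Next we relate the root to the original problem.

**Lemma 2.2.** *The function $w_*$ is a driver with values in $[-1,1]$, and $(-1,1)$ is a bracket for it. Moreover, $w_*(y)\ge-\mathcal LV$ for $y<V$, and $w_*(y)\le-\mathcal LV$ for $y\ge V$.*

*Proof.* By (1.2), $F(y-t)-y$ is nonincreasing in $y$, so $w_*$ is a driver. We have $w_*(-1)=1$ and $w_*(1)=-1$. Together with $\mathcal L\mathbf 1\le0$, this gives the bracket property.

Let $t_*=-\mathcal LV\in[-1,1]$, so that $F(V-t_*)=V$. If $y\ge V$ and $t\ge t_*$, then $F(y-t)\le F(y-t_*)\le y$. Hence $w_*(y)\le t_*$. If $y<V$ and $t<t_*$, then $F(y-t)\ge\min\{V,y+t_*-t\}>y$. Hence $w_*(y)\ge t_*$. ∎

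The following lemma describes Step 2.

**Lemma 2.3.** *Suppose $(f^\circ,g^\circ)$ is a bracket for $w^\circ$, and $\Lambda$ is a rate with $\xi\le2\delta\Lambda$. Then (2.4) defines a $\Lambda$-Lipschitz driver, and*
$$w(a)-w(b)\le4\delta\Lambda,\qquad \mathcal R_wa\ge\delta\Lambda,\qquad\mathcal R_wb\le-\delta\Lambda, \tag{2.7}$$
$$w(z+\delta)\le w^\circ(z)\le w(z-\delta)\qquad\text{for } z\in[f^\circ,g^\circ]. \tag{2.8}$$

*Proof.* The integral in (2.4) averages a nonincreasing function of total variation $\xi$ over a window of length $2\delta$. It is therefore nonincreasing and $\xi/(2\delta)$-Lipschitz. It is constant on each side of $[f^\circ-\delta,g^\circ+\delta]$, and the two penalty terms vanish inside this interval. This proves the first claim.

Direct substitution gives $w(a)=w^\circ(f^\circ)+\delta\Lambda$ and $w(b)=w^\circ(g^\circ)-\delta\Lambda$. Since $\mathcal La\ge\mathcal Lf^\circ$ and $\mathcal Lb\le\mathcal Lg^\circ$, we obtain (2.7).

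Finally, let $z\in[f^\circ,g^\circ]$. The penalties vanish at $z\pm\delta$. All arguments of $w^\circ$ in the integral are at least $z$ at the point $z+\delta$, and at most $z$ at the point $z-\delta$. This gives (2.8). ∎

Neighboring stages solve different equations, so we need a way to compare drivers. We use horizontal shifts, whose effect on a solution does not accumulate over time.

**Definition 2.4.** For $a\le b$, let $w[a,b]$ equal $w$ on $[a,b]$, $+\infty$ to the left of $a$, and $-\infty$ to the right of $b$. Two such extended drivers $u_1,u_2$ are *$D$-close* if, at every state and for all $z\in\mathbb R$,
$$u_1(z+D)\le u_2(z)\qquad\text{and}\qquad u_2(z+D)\le u_1(z).$$

**Lemma 2.5.**

*(a) Closeness persists when $D$ increases. If $u_1,u_2$ are $D_1$-close and $u_2,u_3$ are $D_2$-close, then $u_1,u_3$ are $(D_1+D_2)$-close.*

*(b) Let $w_1[a_1,b_1]$ and $w_2[a_2,b_2]$ be $D$-close, and let $[f_j,g_j]\subseteq[a_j,b_j]$. If $|f_1-f_2|\le D$ and $|g_1-g_2|\le D$, then $w_1[f_1,g_1]$ and $w_2[f_2,g_2]$ are $D$-close.*

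*(c) In the setting of Lemma 2.3, $w[a,b]$ and $w^\circ[f^\circ,g^\circ]$ are $2\delta$-close.*

*Proof.* Part (a) follows from the definition, since extended drivers are nonincreasing.

For (b), consider the inequality $w_1[f_1,g_1](z+D)\le w_2[f_2,g_2](z)$. It is trivial if $z<f_2$ or $z+D>g_1$. Otherwise $z\in[f_2,g_2]$ and $z+D\in[f_1,g_1]$, and it follows from the assumed closeness. The other inequality is symmetric.

For (c), consider $w[a,b](z+2\delta)\le w^\circ[f^\circ,g^\circ](z)$. The right side is $+\infty$ if $z<f^\circ$, and the left side is $-\infty$ if $z>g^\circ$. In the remaining case, use (2.8) and monotonicity. The inequality $w^\circ[f^\circ,g^\circ](z)\le w[a,b](z-2\delta)$ is proved in the same way. ∎

We can now analyze Steps 3 and 4. They keep the residual of the neighbor instead of trying to remove it. This is why the correction has size $\mathcal O(\delta)$ and a constant number of iterations suffices.

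**Lemma 2.6.** *In the setting of Lemma 2.3, suppose that $w[a,b]$ and $w'[a',b']$ are $12\delta$-close. Suppose also that $(f',g')$ is a bracket for $w'$ inside $[a',b']$, with residuals at most $\theta\delta\Lambda/2$ in absolute value. Then*
$$0\le\mathcal R_wf\le\theta\delta\Lambda,\qquad-\theta\delta\Lambda\le\mathcal R_wg\le0. \tag{2.9}$$
*Moreover, $f$ and all iterates of Step 3 lie in $[a,b]$ and within $12\delta$ of $f'$. The same holds for $g$, Step 4 and $g'$.*

*Proof.* We treat Step 3. The argument for Step 4 reverses all inequalities. Put $D=12\delta$ and $\bar v=\min\{f'+D,b\}$. Closeness gives
$$w[a,b](f'+D)\le w'(f')\le w[a,b](f'-D). \tag{2.10}$$
The middle term is finite, so $f'+D\ge a$ and $f'-D\le b$. Therefore $a\le v_0\le\bar v\le b$, and both $v_0$ and $\bar v$ are within $D$ of $f'$.

We claim that $\mathcal R_wv_0\ge\mu\ge\mathcal R_w\bar v$. At a state where $v_0=a$, we have $\mathcal R_wv_0\ge\mathcal R_wa\ge\delta\Lambda\ge\mu$. At a state where $v_0=f'-D$, we have $\mathcal Lv_0\ge\mathcal L(f'-D)\ge\mathcal Lf'$, and $w(v_0)\ge w'(f')$ by (2.10). This proves the first inequality. The second follows in the same way from $\mathcal R_wb\le-\delta\Lambda$ and the left half of (2.10).

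By (2.1), $v_0\le\mathcal T_\mu v_0$ and $\mathcal T_\mu\bar v\le\bar v$. Monotonicity and induction show that the sequence $v_j$ is nondecreasing, with
$$v_0\le v_j\le\mathcal T_\mu v_j\le\bar v .$$
This proves the assertions about location.

Nonexpansiveness gives $\|v_{m+1}-v_m\|\le2D(1-\alpha)^m\le2D\alpha$, because $e^{-10}<\alpha$. Hence
$$0\le f-v_m=(v_{m+1}-v_m)+\alpha(f-v_0)\le4D\alpha=\theta\delta/2.$$
The definition of $f$ means that $\Lambda f-\mathcal Lf=\Lambda v_m+w(v_m)-\mu$. Equivalently,
$$\mathcal R_wf=\mu+\Lambda(f-v_m)+w(f)-w(v_m). \tag{2.11}$$
Since $w$ is nonincreasing and $\Lambda$-Lipschitz, the right side lies between $\mu$ and $\mu+\Lambda(f-v_m)$. This gives (2.9). ∎

### 2.2 Linear Convergence of BT

We first check that the hypotheses of these lemmas hold throughout the array.

**Proposition 2.7.** *For any choice of the functions $q$ in (2.3), every stage $(i,k)$ with $k\ge1$ satisfies the hypotheses, and hence the conclusions, of Lemmas 2.3 and 2.6. In addition,*
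$$[a,b]\subseteq[-1-4\delta_k,\,1+4\delta_k]\subseteq[-3,3],$$
*and $0\le\xi/(2\delta\Lambda^\circ)\le1$ when $i\ge1$.*

*Proof.* We use induction on $2i+k$. The pair $(f^\circ,g^\circ)$ is a bracket by Lemma 2.2 or (2.9).

If $i=0$, then $\xi=2\le2\delta\Lambda$. If $i\ge1$, then (2.7) for the parent gives $0\le\xi\le4\delta_{k+1}\Lambda^\circ=2\delta\Lambda^\circ$. Thus $\Lambda$ is a rate, and $\xi\le2\delta\Lambda$ by (2.3). Lemma 2.3 therefore applies. The bound on $[a,b]$ follows from $4\delta_{k+1}+2\delta_k=4\delta_k$.

In all cases $\Lambda\ge4\Lambda'$. The residuals of the neighbor are consequently at most $\theta\delta_{k-1}\Lambda'\le\theta\delta\Lambda/2$ in absolute value. It remains to verify closeness.

If $k=1$, then $12\delta=6$, $[a,b]\subseteq[-3,3]$ and $[a',b']=\{0\}$. In each inequality of Definition 2.4, either the left side is $-\infty$ or the right side is $+\infty$.

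If $k\ge2$, consider the parents of $(i,k)$ and $(i,k-1)$. Their drivers, restricted to their brackets, are $6\delta$-close. For $i=0$ this holds because both parents are the root. For $i\ge1$ the parents are the neighboring stages $(i-1,k+1)$ and $(i-1,k)$, and it follows from the induction hypothesis and Lemma 2.5(b), since $12\delta_{k+1}=6\delta$.

Now apply Lemma 2.5(c) to $(i,k)$ and to $(i,k-1)$. By Lemma 2.5(a), $w[a,b]$ and $w'[a',b']$ are close with constant $2\delta+6\delta+4\delta=12\delta$. ∎

**Theorem 2.8.** *For all $i\ge0$ and $k\ge1$, the lower function of stage $(i,k)$ satisfies*
$$\|f_{i,k}-V\|\le H4^k2^{-i}+2^{1-k}.$$

*Proof.* Let $M_{i,k}=\delta_k\|G\Lambda_{i,k}\|$. By (2.6) and (2.9), stage $(i,k)$ satisfies
$$\|g-f\|\le2\theta M_{i,k},\qquad\|G(w(f)-w(g))\|\le2\theta M_{i,k}. \tag{2.12}$$
For $i\ge1$, (2.3) gives $\delta_k\Lambda\le\xi/2+6\theta\delta_{k+1}\Lambda^\circ+2\delta_{k-1}\Lambda'$. Applying $G$ and using (2.12) for the parent, we get
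$$M_{i,k}\le7\theta M_{i-1,k+1}+2M_{i,k-1}.$$
We have $M_{i,0}=0$, $M_{0,k}\le2^kH$ and $56\theta+\tfrac12\le1$. Induction yields
$$M_{i,k}\le H4^k2^{-i}. \tag{2.13}$$

We next bound how far the solution has moved. By (2.7) and (2.1), iterating $\mathcal T_0$ from $a$ gives an increasing sequence bounded by $b$. By bounded convergence, its limit $x_{i,k}$ is a fixed point, and so $\mathcal R_wx_{i,k}=0$. By Lemma 2.1, $x_{i,k}$ lies inside every bracket for $w$.

For $i\ge1$, the solution $x^\circ$ of the parent lies in $[f^\circ,g^\circ]$. By (2.8), $(x^\circ-\delta,x^\circ+\delta)$ is a bracket for $w$. Hence $\|x_{i,k}-x_{i-1,k+1}\|\le\delta_k$.

For $i=0$, the penalties in (2.4) vanish at $V\pm\delta$. The argument of $w_*$ is at least $V$ at the point $V+\delta$. At the point $V-\delta$, it is smaller than $V$ for every $t<1$. By Lemma 2.2, $(V-\delta,V+\delta)$ is a bracket for $w$, so $\|x_{0,k}-V\|\le\delta_k$.

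Summing along the chain of parents gives $\|x_{i,k}-V\|\le2\delta_k$. Since $f_{i,k}\le x_{i,k}\le g_{i,k}$, the claim follows from (2.12) and (2.13). ∎

Accuracy $\epsilon$ is thus reached at depth $2i+k=\mathcal O(\log(H/\epsilon))$. Plain nested sampling would lose a polynomial factor at each layer. The next section reduces this loss to a constant.

## 3 Stochastic Bracket Thinning

The SBT method evaluates the functions of Algorithm 1 recursively, at the requested states only. Every call uses fresh randomness. The functions being estimated remain deterministic, so the results of Section 2 apply unchanged.

### 3.1 Construction of the Estimators

**Definition 3.1.** A function $u$ has *complexity* $\Gamma\ge1$ if $|u|\le\Gamma$ and there is a procedure with the following property. Given any input and any $\eta>0$, it estimates $u$ at that input with root mean square error at most $\eta$, at expected cost at most $\max\{1,(\Gamma/\eta)^3\}$.

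A rate $\Lambda$ has a *coin of price* $c$ if, for a known constant $\bar\Lambda$, there is a procedure that, given $s$, shows heads with probability $\Lambda(s)/\bar\Lambda$ at expected cost at most $c\Lambda(s)/\bar\Lambda$.

The price bounds the expected cost per head. A flip costs at least one unit, so $\bar\Lambda\le c\Lambda$.

**Lemma 3.2.** *Let $u,u_1,u_2$ have complexity $\Gamma$, and let $B$ be a known bound on $|u|$.*

*(a) Sums, differences, convex combinations, maxima and minima of $u_1$ and $u_2$ have complexity $C\Gamma$. So does $x\mapsto u(x,u_1(x))$, provided that $|u_1|\le3$ and $u(x,\cdot)$ is 1-Lipschitz on $[-3,3]$.*

*(b) If $\varrho$ takes values in $[0,1/\theta]$ and has complexity $\Gamma_1$, then $\varrho u$ has complexity $C(\Gamma+B\Gamma_1)$.*

*(c) If a sub-Markov kernel $K$ can be sampled from every input at expected cost at most $c\ge1$, then $Ku$ has complexity $C(\Gamma+Bc^{1/3})$.*

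*Proof.* In each case, return zero when $\eta$ is at least the known bound on the target function. For smaller $\eta$, a constant overhead is absorbed into $C$.

For (a), estimate both ingredients to accuracy $\eta/2$. For the substitution, first project the estimate of $u_1$ onto $[-3,3]$.

For (b), project the estimates onto their known ranges. Then $|\hat\varrho\hat u-\varrho u|\le|\hat u-u|/\theta+B|\hat\varrho-\varrho|$, so the accuracies $\theta\eta/2$ and $\eta/(2B)$ suffice.

For (c), we use multilevel Monte Carlo. Let $\eta<B$ and $\eta_j=2^{j-1}\eta$, and let $J$ be the first index with $\eta_J\ge B$. At a sample from $K$, let $\hat u_j$ estimate $u$ to accuracy $\eta_j$ for $j<J$, and put $\hat u_J=0$. All these values are zero if the sample terminates. Then $\mathbb E(\hat u_j-\hat u_{j+1})^2\le9\eta_j^2$.

For each $j<J$, average $9\cdot6^j$ independent copies of $\hat u_j-\hat u_{j+1}$, and add the averages. The sum has mean $\mathbb E\hat u_0$, so its bias is at most $\eta/2$. Its variance is at most $\sum_j\eta_j^26^{-j}\le3\eta^2/4$. Its expected cost is at most
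$$C\sum_{j<J}6^j\Big(c+\frac{\Gamma^3}{8^j\eta^3}\Big)\le C\,\frac{cB^3+\Gamma^3}{\eta^3}.\qquad∎$$

By part (c), an expensive kernel is harmless when it is applied to a small function. The next lemma obtains the kernels and ratios we need from coins.

**Lemma 3.3.** *Suppose the rates $\Lambda$ and $\Lambda_1$ have coins of price $c$.*

*(a) The kernel $K_\Lambda$ can be sampled at expected cost $C(c+H)$.*

*(b) If $\Lambda_1\le\Lambda/\theta$, then $\Lambda_1/\Lambda$ has complexity $Cc^{1/3}$.*

*Proof.* For (a), repeat the following step until an output or termination occurs. With probability $1/(1+\bar\Lambda)$, make a transition. Otherwise flip the coin, and output the current state on heads.

At state $s$, an output precedes the next transition with probability $\Lambda(s)/(1+\Lambda(s))$, as required. The expected number of transitions is at most $H$. The conditional expected cost of each flip is at most $c$ times its conditional probability of heads. At most one head occurs, so all flips together cost at most $c$ in expectation.

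For (b), choose one of the two coins with probability proportional to its constant $\bar\Lambda$ or $\bar\Lambda_1$, and flip it. Repeat until a head appears. This costs $Cc$ in expectation, and the second coin wins with probability $\pi=\Lambda_1/(\Lambda+\Lambda_1)$. By Lemma 3.2(c), $\pi$ has complexity $Cc^{1/3}$. Finally, $\Lambda_1/\Lambda=\pi/(1-\pi)$ is a $C$-Lipschitz function of $\pi\in[0,1/(1+\theta)]$, and we may project the estimate of $\pi$ onto this interval. ∎

### 3.2 Sample Complexity of SBT

Fix a stage with $k\ge1$. Let $h$ stand for either $f$ or $g$, and let $h^\circ$ and $h'$ be the corresponding functions of the parent and the neighbor. Besides $h$, SBT evaluates
$$\rho_h=\frac{\mathcal R_wh}{\Lambda},\qquad\chi_h(z)=\frac{\mathcal Lh^\circ+w(\mathrm{clip}(z;a,b))}{\Lambda},\quad z\in[-3,3].$$
Note that $\chi_h$ is 1-Lipschitz in $z$. We say that the stage has *complexity* $\Gamma$ if $h,\rho_h,\chi_h$ have complexity $\Gamma$ for both choices of $h$, and $\Lambda$ has a coin of price $(\Gamma/\delta_k)^3$.

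The proof of the next lemma specifies the procedures that make up SBT.

**Lemma 3.4.** *Let $k\ge1$ and $\Gamma\ge H$. Suppose that each of $(i-1,k+1)$, $(i,k-1)$ and $(i-1,k)$ has complexity $\Gamma$, whenever its first index is nonnegative and its second is positive. Then $q$ in (2.3) can be chosen so that stage $(i,k)$ has complexity $C\Gamma$.*

*Proof.* When $k=1$, all terms containing $\Lambda'$ below are omitted.

*The coin.* If $i=0$, the rate is constant and the coin always shows heads. Let $i\ge1$. The quantity
$$q_*:=\frac{\xi}{2\delta\Lambda^\circ}=\frac{\chi_f^\circ(f^\circ)-\chi_f^\circ(g^\circ)}{2\delta}$$
lies in $[0,1]$ by Proposition 2.7. By Lemma 3.2(a), it has an estimate $\hat q\in[0,1]$ with root mean square error at most $\theta$ and expected cost at most $\tau=C(\Gamma/\delta)^3$. We define $q=\mathbb E\hat q+2\theta$. This is a deterministic function of the state, and it satisfies (2.3).

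Put $\bar\Lambda=2\bar\Lambda^\circ+4\bar\Lambda'$. The new coin works as follows.

- With probability $4\bar\Lambda'/\bar\Lambda$, return a flip of the neighbor's coin.
- Otherwise flip the parent's coin. On tails, return tails. On heads, compute $\hat q$ and return heads with probability $(\hat q+2\theta)/2$.

The probability of heads is $(q\Lambda^\circ+4\Lambda')/\bar\Lambda=\Lambda/\bar\Lambda$. If $c^\circ$ and $c'$ are the prices of the two coins, the expected cost is at most
$$1+\frac{2\Lambda^\circ(c^\circ+\tau+1)+4\Lambda'c'}{\bar\Lambda}.$$
We have $\bar\Lambda\le2c^\circ\Lambda^\circ+4c'\Lambda'$, $\Lambda^\circ\le\Lambda/\theta$ and $\Lambda'\le\Lambda/4$. Hence the new coin has price $C(\Gamma/\delta)^3$.

By Lemma 3.3, $K_\Lambda$ can be sampled at cost $C(\Gamma/\delta)^3$. The ratios $\Lambda'/\Lambda$ and, for $i\ge1$, $\Lambda^\circ/\Lambda$ have complexity $C\Gamma/\delta$. Parts (b) and (c) of Lemma 3.2 now give the following rule.

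> $(\ast)$ If $u$ has complexity $C\Gamma$ and $|u|\le C\delta$, then $K_\Lambda u$ and the products of $u$ with these ratios have complexity $C\Gamma$.

*The function $\chi_h$.* Suppose first that $i=0$. Then $\mathcal Lh^\circ=\pm(1-P\mathbf 1)$ has an unbiased estimate from one transition. By (2.2), the integral in (2.4) has an unbiased estimate from one evaluation of $F$. Both estimates are bounded by one, and the penalties are explicit. Thus $\chi_h$ has complexity $C$, and $|\chi_h|\le2/\Lambda+\delta\le2\delta$.

Now let $i\ge1$. For $z\in[f^\circ,g^\circ]$, put
$$\varphi(z):=\frac{\mathcal Lh^\circ+w^\circ(z)}{\Lambda^\circ}=\rho_h^\circ+\chi_h^\circ(z)-\chi_h^\circ(h^\circ).$$
By (2.7) and (2.9) for the parent, $|\varphi|\le5\delta_{k+1}$. For $z\in[a,b]$, definition (2.4) reads
$$\chi_h(z)=\frac{\Lambda^\circ}{\Lambda}\cdot\frac12\int_{-1}^1\varphi\big(\mathrm{clip}(z+\delta t;f^\circ,g^\circ)\big)\,dt+(f^\circ-\delta-z)_+-(z-g^\circ-\delta)_+.$$
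Other arguments are first clipped to $[a,b]$. Therefore $|\chi_h|\le C\delta$. By Lemma 3.2 and $(\ast)$, $\chi_h$ has complexity $C\Gamma$.

*The function $h$.* For $k\ge2$, let $h'^\circ$ be the corresponding function of the neighbor's parent, and introduce the control variate
$$\tilde h=h'+h^\circ-h'^\circ.$$
For $k=1$, take $\tilde h=h^\circ$. Let $v$ be any iterate of (2.5). Since $\mu=\mathcal Lh'+w'(h')$ and $v\in[a,b]$,
$$w(v)-\mu+\mathcal L\tilde h=\Lambda\chi_h(v)-\Lambda'\chi_h'(h'),$$
where $\chi_h'$ belongs to the neighbor. Combining this with (2.1), and with (1.3) applied to $\tilde h$, we obtain
$$\mathcal T_\mu v=\tilde h+K_\Lambda\Big(v-\tilde h+\chi_h(v)-\frac{\Lambda'}{\Lambda}\chi_h'(h')\Big). \tag{3.1}$$

The argument of $K_\Lambda$ in (3.1) is bounded by $C\delta$. Indeed, the bound on $\chi_h$ proved above holds at every stage. For $k\ge2$, Lemma 2.6 gives $|v-h'|\le12\delta$ and $|h^\circ-h'^\circ|\le6\delta$, the latter difference being zero if $i=0$. For $k=1$, we have $|v-\tilde h|\le6=12\delta$.

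By Lemma 3.2(a) and $(\ast)$, each application of (3.1) increases the complexity bound by at most an absolute factor. The function $v_0$ has complexity $C\Gamma$, and $m$ is an absolute constant. Hence $v_m$ and $h$ have complexity $C\Gamma$.

*The function $\rho_h$.* Dividing (2.11), or its counterpart for $g$, by $\Lambda$ gives
$$\rho_h=\frac{\Lambda'}{\Lambda}\rho_h'+h-v_m+\chi_h(h)-\chi_h(v_m).$$
Since $|\rho_h'|\le2\theta\delta$, Lemma 3.2(a) and $(\ast)$ complete the proof. ∎

We are now in a position to prove the main result.

**Theorem 3.5.** *There is an absolute constant $p$ with the following property. Suppose $G\mathbf 1\le H$ and $F$ satisfies (1.2). For every state $s$ and every $\epsilon\in(0,1/2]$, SBT estimates $V(s)$ and $PV(s)$ with root mean square error at most $\epsilon$, at expected cost at most $(H/\epsilon)^p$.*

*Proof.* Take $k=\lceil\log_2(8/\epsilon)\rceil$ and $i=3k+\lceil\log_2H\rceil$. Theorem 2.8 gives $\|f_{i,k}-V\|\le3\cdot2^{-k}\le\epsilon/2$.

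By Lemma 3.4 and induction on $2i+k$, the function $f_{i,k}$ has complexity $HC^{2i+k}$. By Lemma 3.2(c), so does $Pf_{i,k}$, after enlarging $C$. Estimating both to accuracy $\epsilon/2$ costs at most $2(2HC^{2i+k}/\epsilon)^3$. The numerical parameters of the $\mathcal O((i+k)^2)$ stages involved are computed beforehand. Since $2i+k=\mathcal O(\log(H/\epsilon))$, the claim follows. ∎

**Remark 3.6.** A worst-case cost bound follows in the usual way. Run SBT with accuracy $\epsilon/4$, and abort it at 16 times its expected cost bound. The run is aborted or errs by more than $\epsilon$ with probability at most $1/8$. The median of $\mathcal O(\log(1/\zeta))$ runs is then $\epsilon$-accurate with probability at least $1-\zeta$.

## 4 Stopping Games and Nested Expectations

### 4.1 Games with Controlled Termination

Consider a zero-sum game with finite action sets. Each state $s$ has two matrices $r(s)$ and $\beta(s)$, indexed by action pairs, with entries in $[0,1]$. The players choose their actions simultaneously. The minimizer pays the selected entry of $r(s)$. The selected entry of $\beta(s)$ is the probability that play continues, in which case the state moves according to $P$.

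A Dynkin game is the case in which each player chooses between stopping and waiting, and play continues only if both wait. We need no ordering among the stopping payoffs, so games that require randomized strategies [21] are included. Let $\mathrm{val}$ denote the value of a matrix game. We count the solution of one matrix game as one evaluation of $F$.

**Corollary 4.1.** *Let $\epsilon\in(0,1]$. The value of the game at any state can be estimated with root mean square error at most $\epsilon$, at expected cost at most $(2H^3/\epsilon)^p$. At the same expected cost per move, either player can secure the value up to $\epsilon$ against every opponent.*

*Proof.* The link $F(s,z)=\min\{1,\mathrm{val}[r(s)/H+z\beta(s)]\}$ satisfies (1.2). Iterating from zero shows that its solution obeys $V\le G\mathbf 1/H$. Hence $\mathrm{val}[r/H+(PV)\beta]\le(1+PG\mathbf 1)/H\le1$, and the truncation at one is inactive. Thus $W=HV$ solves
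$$W=\mathrm{val}[r+(PW)\beta].$$

At each visited state, let the maximizer use Theorem 3.5 to obtain a fresh estimate $\hat y$ of $y=PW(s)$ with $\mathbb E|\hat y-y|\le\epsilon/(2H)$. She then plays a maximin mixed action of the matrix $r+\hat y\beta$. Against any action of the opponent, the expected entry of $r+y\beta$ is at least
$$W(s)-2\,\mathbb E|\hat y-y|\ge W(s)-\epsilon/H.$$
Sum this inequality over the moves of the game. The terms involving $W$ telescope, and the expected number of moves is at most $H$. Her expected total payoff from $s_0$ is therefore at least $W(s_0)-\epsilon$.

The argument for the minimizer is symmetric. Since $\epsilon$ is arbitrary, $W$ is the value of the game, and Theorem 3.5 estimates it at the stated cost. ∎

Table 1 compares this guarantee with earlier bounds that are independent of the state space.

| Method | Problem | Cost |
|---|---|---|
| Sparse sampling [15, 16] | General stochastic games | Exponential in $H$ |
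| Nested multilevel estimators [23, 24, 26] | Nested expectations of depth $H$ | Polynomial in $1/\epsilon$, exponential in $H$ |
| Chen and Goldberg [5] | Stopping with one player | $\exp(\mathcal O(\epsilon^{-2}))H^{\mathcal O(1/\epsilon)}$ |
| SBT | Stopping games, and all of (1.1)–(1.2) | $(H/\epsilon)^{\mathcal O(1)}$ |

*Table 1: Cost of reaching accuracy $\epsilon$ with a simulator.*

### 4.2 The Role of the Lipschitz Constant

We close by showing that the constant one in (1.2) cannot be increased. Consider a nested expectation of depth $T\ge1$,
$$V_T(s)=F_T(s),\qquad V_t(s)=F_t\big(s,\mathbb E[V_{t+1}(s_{t+1})\mid s_t=s]\big),\quad 0\le t<T.$$
All functions take values in $[0,1]$, and each $F_t(s,\cdot)$ is nondecreasing and $L$-Lipschitz. For the lower bound, states are opaque handles: an algorithm learns about them only by drawing transitions and evaluating links. SBT works in this model.

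**Theorem 4.2.**

*(a) For $L\ge1$ and $\epsilon\in(0,1/2]$, the value $V_0(s)$ can be estimated with root mean square error at most $\epsilon$, at expected cost at most $((T+1)L^T/\epsilon)^p$.*

*(b) Let $L>1$. Suppose an algorithm draws at most $N$ transitions and, on every instance, estimates $V_0(s)$ within $1/4$ with probability at least $2/3$. Then*
$$N\ge\frac{2}{9\log\frac{L+1}{L-1}}\Big(\frac{L+1}{2}\Big)^{T-1}.$$

*Proof.* For (a), the functions $L^{t-T}V_t$ satisfy a recursion with links
$$z\mapsto L^{t-T}F_t\big(s,\min\{1,L^{T-t-1}z\}\big),$$
which obey (1.2). Apply Theorem 3.5 with $H=T+1$ and accuracy $\epsilon L^{-T}$.

For (b), we use a broadcast process on a tree, as in [10]. Put $\lambda=1/L$. Each state carries a hidden bit. A successor copies this bit with probability $\lambda$, and otherwise draws a uniform bit. Let $F_T$ reveal the bit, and for $t<T$ let
$$F_t(s,z)=\mathrm{clip}\big(\tfrac12+L(z-\tfrac12);0,1\big).$$
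By backward induction, $V_t$ equals the hidden bit.Consider any randomized algorithm with a bounded number of transitions, started at a state $n$ steps from the leaves. We may assume that it sees the bit of every leaf it reaches. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of its transcript for the two starting bits, and let $X$ be the number of transitions it draws. We claim that
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\kappa_n\mathbb E_1X,\qquad\kappa_n=\Big(\frac{2\lambda}{1+\lambda}\Big)^{n-1}\log\frac{1+\lambda}{1-\lambda}. \tag{4.1}$$

For $n=1$, each transition reveals an independent Bernoulli variable with parameter $(1\pm\lambda)/2$, and the chain rule gives (4.1).

Suppose (4.1) holds for $n$, and start $n+1$ steps from the leaves. Given the starting bit, the subtrees of the successive children are independent. The probabilities of the algorithm's own choices cancel in the likelihood ratio. The log likelihood ratio of the transcript is therefore a sum $\sum_jY_j$, with one term for the explored part of each subtree.

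Under $\mathbb P_1$, everything outside the $j$th subtree is independent of that subtree. We may regard it as the internal randomness of an algorithm that explores only the $j$th subtree. Let $\mathbb Q_1,\mathbb Q_0$ be the transcript laws of this algorithm given the bit of the child, let $\bar{\mathbb Q}$ be their average, and let $X_j$ count its transitions. Joint convexity of the divergence and the induction hypothesis give
$$\mathbb E_1Y_j=\mathrm{KL}\big(\lambda\mathbb Q_1+(1-\lambda)\bar{\mathbb Q}\,\big\|\,\lambda\mathbb Q_0+(1-\lambda)\bar{\mathbb Q}\big)\le\lambda\kappa_n\mathbb E_{\mathbb Q_1}X_j\le\frac{2\lambda}{1+\lambda}\kappa_n\mathbb E_1X_j.$$
The last step uses the fact that the child has bit one with probability $(1+\lambda)/2$. Summing over $j$ proves (4.1) for $n+1$.

A successful algorithm distinguishes the two starting bits, so its transcript laws are at total variation distance at least $1/3$. Pinsker's inequality and (4.1) then give $2/9\le\kappa_TN$, which is the stated bound. ∎

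Since $(L+1)/2\ge\sqrt L$, the two parts match up to a constant in the exponent. For each fixed $L>1$, the cost at constant accuracy is $L^{\Theta(T)}$. At $L=1$, which is the case of stopping games, it is fully polynomial.
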